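\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Mis}{\operatorname{Mis}}
\newcommand{\ee}[1]{\mathsf{e2e}\text{-}#1}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bits}{\{0,1\}}

\title{How Much Must an Online Autoregressive Student\\ Outgrow Its Teacher?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doron-Arad, Mehalel and Mossel showed that an autoregressive linear threshold with window $d$, run for $M$ steps, can be learned online with $\Theta(d^2)$ mistakes, whether or not its chain of thought is revealed. Their learner may predict with an arbitrary function. We ask what happens when the learner must itself deploy an autoregressive linear model, which we call the student.

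With chain-of-thought feedback, a student with the teacher's window and generation length makes polynomially many mistakes. With end-to-end feedback, we prove two tight, unconditional tradeoffs. First, for students that generate $R$ tokens, the optimal mistake bound is $2^{\Theta(dM/R)}$ whenever $2\le M\le R\le c_0d/\log d$. Thus learning a two-step teacher with polynomially many mistakes takes $\Theta(d/\log d)$ steps. Second, for students with window $D\ge d$ and exponential time to think, the logarithm of the optimal mistake bound is $\Theta(d^3/D^2+\log d)$ whenever $d^{C}\le M\le 2^d$. Thus a polynomial mistake bound takes window $\Theta(d^{3/2}/\sqrt{\log d})$.

For general base classes with proper mistake bound $K$, we show that the worst-case proper end-to-end mistake bound is $(1+o(1))M^K$ as $M\to\infty$. For unrestricted learners it is known to be logarithmic in $M$.
\end{abstract}

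\section{Introduction}

A deployed language model answers a prompt by generating tokens. Training may change its weights between interactions, but at every moment the predictor facing the user is an autoregressive model, with a certain size and a certain budget of reasoning steps.

The online theory of autoregressive learning of \cite{DMM26a}, which builds on the statistical framework of \cite{Joshi25}, places no such restriction on the predictor. It finds that hiding the chain of thought is cheap. For classes of finite Littlestone dimension, the cost is logarithmic in the generation length. For autoregressive linear thresholds it is at most a constant factor. The end-to-end learner behind the latter bound, however, takes a vote among exponentially many generators on every prompt.

This leads to the following question.
\begin{center}
\fbox{\parbox{0.88\linewidth}{\centering If the learner must deploy an autoregressive model, how much longer must that model think, and how much larger must it be, than the teacher it learns from?}}
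\end{center}

The question is specific to online learning. In the PAC model, any generator consistent with the sample generalizes, so a student identical in shape to the teacher suffices. Such a student also suffices online if the chain of thought is revealed. We show that with end-to-end feedback it can be forced to make exponentially many mistakes. We also determine the rates at which extra steps and a larger window bring this number down.

\subsection{The model}

A \emph{generator} is a function $f:\bits^\star\to\bits$. Starting from a prompt $x$, we append the value of $f$ to the current string $M$ times. The appended bits form the \emph{chain of thought}, and the last of them is $f^{\ee M}(x)$. For a base class $\cF$, let $\cF^{\ee M}=\{f^{\ee M}:f\in\cF\}$.

The class $\cF_d$ of \emph{autoregressive linear thresholds with window $d$} consists of the generators
\[
f(x)=\one\Big[b+\sum_{i=1}^d w_i\,x[-i]\ge0\Big],\qquad w\in\mathbb R^d,\ b\in\mathbb R.
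\]
Here $x[-i]$, the bit at \emph{lag} $i$, is the $i$th bit from the end, and missing bits count as $0$. Only the last $d$ bits of a prompt matter, so we let $\cC_{d,M}$ be the restriction of $\cF_d^{\ee M}$ to $\bits^d$. Its members are the \emph{teachers}.

Let $\cC$ be a class of targets and $\cH$ a class of \emph{students}. In each round, a deterministic learner deploys some $h\in\cH$, the adversary picks a prompt $x$, and the target's answer on $x$ is revealed. The learner errs if this answer differs from $h(x)$. We write $\Mis(\cC;\cH)$ for the optimal worst-case number of mistakes. This is the equivalence query model of \cite{Angluin88}. Learning is \emph{proper} if $\cH=\cC$. We do not limit the computation used to choose $h$.

We study two classes of students. A \emph{template} is a map $E$ between Boolean cubes in which each output bit is a constant, an input bit, or a negated input bit.

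\paragraph{Students with $R$ steps.}
Let $\cT_R$ be the class of decision trees of depth $R$ on $\bits^d$ whose nodes test arbitrary affine inequalities. It contains $x\mapsto f^{\ee R}(E(x))$ for every template $E$ and every linear generator $f$, of any window. It also contains students that change their weights after each token, and students that vote among several chains of total length $R$.

\paragraph{Students with window $D$.}
Let $\cS_D$ consist of the functions $x\mapsto f^{\ee R}(E(x))$, where $f\in\cF_D$, the map $E:\bits^d\to\bits^D$ is a template, and $R\le 2^{D^2}$. The cap on $R$ only prevents the number $R$ from carrying more information than the weights do.

\section{Results}

Logarithms are in base $2$, implied constants are universal, and $d$ is sufficiently large.

\subsection{Background}

For unrestricted students, the optimal mistake bound for $\cC_{d,M}$ is $\Theta(d^2)$ for every $M$, under either kind of feedback \cite{DMM26a}.

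With chain-of-thought feedback, properness costs at most a factor $O(\log d)$. The learner of \cite{MT94a} uses halfspaces as hypotheses and makes $O(d^2\log d)$ mistakes. We can deploy its current halfspace and, after each wrong answer, feed it the first token on which the two chains differ.

All results below concern end-to-end feedback.

\subsection{How long must the student think?}

\begin{theorem}\label{thm:time}
There is $c_0>0$ such that for all $2\le M\le R\le c_0d/\log d$,
\[
\Mis(\cC_{d,M};\cT_R)=2^{\Theta(dM/R)}.
\]
For every $R\ge M$, majority votes of at most $R/M$ teachers achieve $O(d^2)\cdot 2^{O(dM/R)}$ mistakes.
\end{theorem}

Taking $R=M=2$ shows that hiding a single token raises the proper mistake bound from polynomial to $2^{\Theta(d)}$. The separation in \cite{DMM26a} between the two kinds of feedback for this class is computational and relies on a hardness assumption. The present one is information-theoretic.

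For every fixed $M\ge2$, a polynomial mistake bound is achievable if and only if $R=\Omega(d/\log d)$. Note that $d$ steps suffice for a student in $\cT_R$ to read the whole prompt one bit at a time. Moreover, throughout the range of the theorem, voting among several chains is an optimal use of extra steps, up to the constant in the exponent. Theorem~\ref{thm:time} is proved in Section~\ref{sec:time}.

\subsection{How large must the student be?}

When the teacher thinks for polynomially many steps, even exponential thinking time does not rescue a student of the same size.

\begin{theorem}\label{thm:size}
There is a constant $C$ such that for all $d^C\le M\le 2^d$ and all $D\ge d$,
\[
\log\Mis(\cC_{d,M};\cS_D)=\Theta\Big(\frac{d^3}{D^2}+\log d\Big).
\]
A window $D=O(d^{3/2})$ suffices for the unrestricted optimum of $O(d^2)$ mistakes.
\end{theorem}

Hence a polynomial mistake bound is achievable if and only if $D=\Omega(d^{3/2}/\sqrt{\log d})$. The lower bound uses only the number of students, so it applies to every architecture: teachers are described by $O(d^2)$ bits, whereas students need $\Omega(d^3/\log d)$ bits. Theorem~\ref{thm:size} is proved in Section~\ref{sec:size}.

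\subsection{General base classes}

The logarithmic ceiling of \cite{DMM26a} also depends on unrestricted students.

\begin{theorem}\label{thm:general}
Let $K\ge1$. Every base class with $\Mis(\cF;\cF)\le K$ satisfies
\[
\Mis(\cF^{\ee M};\cF^{\ee M})\le M+M^2+\dots+M^K.
\]
There is such a class for which the left-hand side is at least $(M-1)^K-1$ for every $M\ge2$.
\end{theorem}

With chain-of-thought feedback, the first-disagreement rule above learns these classes properly with at most $K$ mistakes. Theorem~\ref{thm:general} is proved in Section~\ref{sec:general}.

\paragraph{Randomization.}
Our lower bounds extend to randomized learners if the adversary sees the deployed student before choosing the prompt (see Lemma~\ref{lem:finger}). This condition is needed. A learner that secretly draws a fresh consistent teacher for every prompt makes at most $\ln|\cC_{d,M}|=O(d^2)$ mistakes in expectation.

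\section{Proof sketches of the main results}

Both upper bounds come from votes among a few consistent teachers. For both lower bounds, we find a labeled set of prompts on each of which a random teacher is almost surely right, but which no student labels entirely correctly. The adversary can then keep exhibiting errors that rule out almost no teachers.

\subsection{Proof sketch of Theorem~\ref{thm:time}}

The prompt encodes $k=\Theta(R)$ integers of $n=\Theta(d/R)$ bits each. Each integer is presented as a sum of two numbers. The teacher checks that about $M/2$ random linear combinations of these integers are small. Its answer is $0$ on every vector in $\bits^k$, but on a typical vector it is $0$ with probability only $2^{-\Omega(nM)}$.

The main step shows that a tree which answers $0$ on all small vectors must answer $0$ on many others. A dimension count does not suffice, because the tests are linear in the \emph{bits} and may have arbitrary weights. Indeed, two tests decide whether all $k$ sums are exactly zero.

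We first show that if $R$ tests are concentrated on small vectors, then they reveal only $O(nR)$ bits about one summand. An entropy argument then finds resolutions at which the tests reveal this little and their outcomes are stable. So that summand can be changed in many ways without changing the path in the tree.

\subsection{Proof sketch of Theorem~\ref{thm:size}}

A generator with window $O(s)$ can run any linear-space program with a table of $s^2$ bits. A teacher can therefore store $b$-bit hashes of about $d^2/b$ strings, and test membership with error $2^{-\Omega(b)}$. Describing the same set exactly takes about $d^3/b$ bits, while a student has only $O(D^2)$. Conversely, a student's table has room for $\Theta(D^2/d^2)$ teachers, and its program can take their vote.

\section{Future work}

\paragraph{The remaining ranges.}
For unbounded $M$, we have not determined the tradeoff when $d/\log d\ll R<d$. We also do not know the smallest $M$ at which the exponent $3/2$ appears.

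\paragraph{Small weights.}
Both lower bounds for linear thresholds use exponentially large weights. It would be interesting to know how much of the overhead remains for teachers with polynomially bounded integer weights.

\section{Additional related work}

\paragraph{Restricted hypotheses.}
The optimal mistake bound with a prescribed hypothesis class is characterized, up to polynomial factors, by the Littlestone dimension and the dual Helly number \cite{HLM21}. That paper also shows that sparse majority votes are near-optimal. In its language, our lower bounds estimate the dual Helly number of teachers relative to students. Our adversary uses the approximate fingerprints of \cite{Angluin90}, and the sampled votes go back to \cite{BCGKT96}.

Intersections of two halfplanes on a grid need exponentially many proper equivalence queries in the bit length \cite{MT94b}. This is the closest precedent for the case $R=M=2$. PAC learning two halfspaces by any function of a constant number of halfspaces is hard unless $\mathsf{NP}=\mathsf{RP}$ \cite{KS08}. Theorem~\ref{thm:time} allows nearly linearly many adaptive tests and gives the tight exponent.

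\paragraph{Autoregressive linear models.}
Time-dependent linear generators, and the number of steps they need to express a function, were studied in \cite{Malach24}. Here the student can already express the teacher, and the extra steps are needed only for learning.

Sidon sets are used in \cite{MJV26} to simulate circuits by one generator. In \cite{DMM26b}, storing $\Theta(d^2)$ bits in the weights gives end-to-end VC dimension $\Theta(d^2)$ for $M\ge d^2$. Our simulation borrows Sidon spacing from both papers, and digit extraction and the alignment of prompts from the second. We need general programs within a linear window, so we give a full proof. The gap between exact and approximate membership is classical \cite{CFGMW78}.

\section{Technical preliminaries}

The three lemmas in this section are standard. We include proofs for completeness.

\begin{lemma}[Fingerprints, after \cite{Angluin90}]\label{lem:finger}
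Let $\mu$ be a distribution on $\cC$. Suppose that for each $h\in\cH$ there is a prompt $x$ with $\Pr_{f\sim\mu}[f(x)=h(x)]\le\varepsilon$. Then $\Mis(\cC;\cH)\ge1/\varepsilon-1$.
\end{lemma}

\begin{proof}
Present this prompt and answer $1-h(x)$. After $j$ rounds, the inconsistent targets have measure at most $j\varepsilon$. A consistent target therefore exists as long as $j<1/\varepsilon$.
\end{proof}

For a randomized learner, apply this argument to each fixing of its coins. A target drawn in advance from $\mu$ causes $\lfloor1/(2\varepsilon)\rfloor$ mistakes with probability at least $1/2$.

\begin{lemma}[Votes, after \cite{BCGKT96}]\label{lem:vote}
Let $\cC$ be a class on $\bits^d$, and let $r$ be odd. If $\cH$ contains all majority votes of $r$ members of $\cC$, with repetitions allowed, then $\Mis(\cC;\cH)\le4\cdot2^{2(d+1)/r}\ln|\cC|$.
\end{lemma}

\begin{proof}
Put $\varepsilon=2^{-2(d+1)/r}/4$. Call a label \emph{rare} at $x$ if at most an $\varepsilon$-fraction of the consistent targets give it. A vote of $r$ independent uniform consistent targets gives a rare label at $x$ with probability at most $2^r\varepsilon^{r/2}=2^{-d-1}$. Hence some vote never gives a rare label, and we deploy it. Each mistake removes an $\varepsilon$-fraction of the consistent targets.
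\end{proof}

\begin{lemma}[Short descriptions]\label{lem:desc}
Every $f\in\cF_d$ has a description of $(d+1)^2$ bits from which $f(x)$ can be computed in work space $O(\log^2d)$, for $x\in\bits^d$. In particular, $|\cC_{d,M}|\le|\cF_d|\le2^{(d+1)^2}$.
\end{lemma}

\begin{proof}
The system $(2f(x)-1)\langle v,(x,1)\rangle\ge1$, for $x\in\bits^d$, is feasible and has rank $d+1$. So it has a vertex $v=A^{-1}t$, where the rows of $A$ have the form $(x,1)$ and $t\in\{\pm1\}^{d+1}$. Describe $f$ by these $d+1$ points and their labels. Then $f(x)$ is determined by the sign of
\[
(x,1)A^{-1}t=-\det\begin{pmatrix}A&t\\(x,1)&0\end{pmatrix}\Big/\det A.
\]
Integer determinants are computable in uniform $\mathsf{NC}^2$, and hence in space $O(\log^2d)$ \cite{Cook85}.
\end{proof}

We write $H$ for Shannon entropy. We also use concentration on the cube \cite{Talagrand95}: if $G\subseteq\bits^N$ has density at least $1/2$, then the points at Hamming distance more than $t$ from $G$ have density at most $2e^{-t^2/N}$.

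\section{The tradeoff for the number of steps}\label{sec:time}

Let $C_0$ be a large constant, fixed in Proposition~\ref{prop:many}. Let $m=\lfloor M/2\rfloor$, let $k$ be the least multiple of $m$ that is at least $C_0R$, and put
\[
n=\Big\lfloor\frac{d-1}{24k}\Big\rfloor,\qquad N=nk,\qquad B=2^n.
\]
For small enough $c_0$ we have $n=\Theta(d/R)$ and $B\ge d^{100}$. Also $m\le k\le d$.

\subsection{The prompts}

A \emph{structured prompt} $[y,g]$ is given by $y\in\bits^N$ and $g\in\{-3,\dots,1\}^N$. Both are indexed by \emph{sites} $(j,i)$, with $j\in[k]$ and $0\le i<n$. For each site the prompt contains six bits: $y_{j,i}$ and the five indicators $\one[g_{j,i}=v]$. Their positions are fixed in Lemma~\ref{lem:teacher}, and all other bits are $0$. The \emph{value} of the prompt is the vector $z\in\mathbb Z^k$ with
\[
z_j=\sum_{i<n}2^i(y_{j,i}+g_{j,i}).
\]
For $c,y\in\bits^N$, set $c_{j,n}=0$ and
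\[
g(c,y)_{j,i}=c_{j,i}-2c_{j,i+1}-y_{j,i}.
\]
We call $[y,g(c,y)]$ a \emph{small prompt}. Its value telescopes to $z_j=c_{j,0}\in\bits$. A \emph{random small prompt} is obtained from uniform $(c,y)$.

On structured prompts, every affine function has the form
\[
s=\text{const}+\alpha\cdot y+\sum_{j,i}\varphi_{j,i}(g_{j,i}).
\]
We call $\alpha\in\mathbb R^N$ its \emph{$y$-part}.

\subsection{Concentrated tests reveal little}

The next proof uses maximal dissociated sets, as in inverse Littlewood--Offord theory \cite{TV09}. The constants $C_1$ and $C_2$ below do not depend on $C_0$.

\begin{lemma}\label{lem:ball}
Let $s_1,\dots,s_R$ be affine functions with $y$-parts $\alpha_1,\dots,\alpha_R$, and let $\tau_1,\dots,\tau_R>0$. Suppose that, with probability at least $2^{-\kappa}$, a random small prompt satisfies $|s_r|<2\tau_r$ for all $r$. Then the vector $(\lfloor\alpha_r\cdot y/\tau_r\rfloor)_{r\le R}$ takes at most $2^{C_1n(\kappa+R)}$ values as $y$ ranges over $\bits^N$.
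\end{lemma}

\begin{proof}
Rescale so that every $\tau_r=1$, and collect the functions into one $\mathbb R^R$-valued function
\[
s(c,y)=\text{const}+\sum_{j,i}\big(a_{j,i}\,y_{j,i}+\varphi_{j,i}(g(c,y)_{j,i})\big).
\]

\emph{Moves.} The \emph{neighborhood} of a site $(j,i)$ consists of the at most six bits $c_{j,i'},y_{j,i'}$ with $|i'-i|\le1$ and $0\le i'<n$. A \emph{move} at this site consists of a \emph{pivot}, which is $c_{j,i}$ or $y_{j,i}$, and an assignment to the rest of the neighborhood. Its \emph{effect} is the change in $s$ when the pivot goes from $0$ to $1$ under this assignment. The effect does not depend on bits outside the neighborhood.

Each site has at most $64$ moves. Using also the residue of $i$ modulo $3$, we split all moves into $192$ families, within each of which the neighborhoods are disjoint.

\emph{A few effects approximately generate the rest.} In each family, choose a maximal set $S$ of moves such that every nontrivial $\{-1,0,1\}$-combination of their effects has $\ell_\infty$-norm at least $4$. Draw $(c,y)$ uniformly, and call a move \emph{live} if its assignment is matched. The moves of $S$ are live independently, each with probability at least $1/32$. Let $X$ be the number of live moves in $S$.

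Condition on all bits except the pivots of these $X$ moves. Two different settings of those pivots give values of $s$ at distance at least $4$. So at most one setting has $\|s\|_\infty<2$, and
\[
2^{-\kappa}\le\mathbb E\,2^{-X}\le(63/64)^{|S|}.
\]
Thus $|S|\le64\kappa$. The union $S^*$ of the $192$ sets has size $O(\kappa)$. By maximality, every effect is within $\ell_\infty$-distance $4$ of a $\{-1,0,1\}$-combination of the effects of $S^*$.

\emph{Effects generate the coefficients.} Fix $j$ and omit it. Flipping $y_i$ when $c_i-2c_{i+1}=\delta$ has effect
\[
u_{i,\delta}=a_i+\varphi_i(\delta-1)-\varphi_i(\delta).
\]
Flipping $c_i$ when the rest of its neighborhood is zero has effect
\[
v_i=\varphi_i(1)-\varphi_i(0)+\varphi_{i-1}(-2)-\varphi_{i-1}(0),
\]
where the last two terms are absent for $i=0$. Therefore
\[
a_0=v_0+u_{0,1},\qquad
a_i=2a_{i-1}+v_i+u_{i,1}-u_{i-1,0}-u_{i-1,-1}\quad(1\le i<n).
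\]
All the values of $\delta$ used here are attainable. By induction, $a_i$ is a signed sum of at most $6\cdot2^i-4$ effects.

It follows that $\sum_{j,i}a_{j,i}y_{j,i}$ is a signed sum of at most $6kB$ effects. It is thus within distance $24kB$ of an integer combination of the effects of $S^*$ with coefficients in $[-6kB,6kB]$. Its coordinatewise floor takes at most
\[
(12kB+1)^{|S^*|}(48kB+2)^R
\]
values. Since $k\le B=2^n$, the lemma follows.
\end{proof}

\subsection{Choosing the resolutions}

Fix $h\in\cT_R$. We may assume that all its leaves have depth $R$. By shifting and scaling, we may also assume that each node tests the sign of an affine function $s$ with $1\le|s|<2^{J+1}$ on $\bits^d$, for some integer $J$.

Lemma~\ref{lem:ball} needs upper bounds on $|s|$, while stability of the outcomes needs lower bounds. The following lemma reconciles the two with no dependence on $J$.

\begin{lemma}\label{lem:scales}
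There are a root-to-leaf path, with tests $s_1,\dots,s_R$ and $y$-parts $\alpha_1,\dots,\alpha_R$, and numbers $\sigma_1,\dots,\sigma_R>0$ such that:
\begin{enumerate}
\item With probability at least $2^{-C_2R}$, a random small prompt follows this path and satisfies $|s_r|\ge\sigma_r$ for all $r$.
\item For uniform $Y\in\bits^N$, the vector $(\lfloor\alpha_r\cdot Y/\sigma_r\rfloor)_{r\le R}$ has entropy at most $C_2nR$.
\end{enumerate}
\end{lemma}

\begin{proof}
We assign to each small prompt a \emph{record} $(b_1,\ell_1,\dots,b_R,\ell_R)$. Here $b_r$ is the outcome of its $r$th test, and $\ell_r\ge0$ is an integer defined inductively.

Call $1,2,4,\dots,2^J$ the \emph{scales}. Suppose that the first $r-1$ pairs of the record have determined the tests $s_1,\dots,s_r$, and scales $\sigma_i\le\tau_i$ for $i<r$. For a scale $\lambda$, put
\[
Q_i(\lambda)=\lfloor\alpha_i\cdot Y/\lambda\rfloor,\qquad
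e_r(\lambda)=H\big(Q_r(\lambda)\mid Q_1(\tau_1),\dots,Q_{r-1}(\tau_{r-1})\big).
\]
These entropies are always taken over a fresh uniform $Y$. Let $\lambda$ be the scale with $\lambda\le|s_r|<2\lambda$ on the given prompt, and set $\ell_r=\lfloor e_r(\lambda)/n\rfloor$. Let $\sigma_r$ and $\tau_r$ be the smallest and largest scales $\lambda'$ with $\lfloor e_r(\lambda')/n\rfloor=\ell_r$. They are determined by the record so far.

Every prompt with a given record satisfies $\sigma_r\le|s_r|<2\tau_r$ for all $r$. The chain rule gives
\begin{equation}\label{eq:coarse}
H\big(Q_1(\tau_1),\dots,Q_R(\tau_R)\big)=\sum_re_r(\tau_r)\ge n\sum_r\ell_r.
\end{equation}
Since scales are powers of two, $Q_i(\sigma_i)$ determines $Q_i(\tau_i)$. Conditioning reduces entropy, so
\begin{equation}\label{eq:fine}
H\big(Q_1(\sigma_1),\dots,Q_R(\sigma_R)\big)\le\sum_re_r(\sigma_r)\le n\sum_r(\ell_r+1).
\end{equation}

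Suppose that a record has probability $p>0$. Lemma~\ref{lem:ball} and \eqref{eq:coarse} give
\begin{equation}\label{eq:record}
\sum_r\ell_r\le C_1\big(\log(1/p)+R\big),
\end{equation}
that is, $p\le2^{R-\sum_r\ell_r/C_1}$. Summing over all records,
\[
\sum\sqrt p\le2^{3R/2}\Big(\sum_{\ell\ge0}2^{-\ell/(2C_1)}\Big)^R=2^{O(R)}.
\]
As $1=\sum p\le\sqrt{\max p}\cdot\sum\sqrt p$, some record has $p\ge2^{-O(R)}$. This record gives the first item. By \eqref{eq:record} it has $\sum_r\ell_r=O(R)$, so \eqref{eq:fine} gives the second.
\end{proof}

\begin{proposition}\label{prop:many}
Suppose that $h\in\cT_R$ is $0$ on all small prompts. Then at least $B^{3k/4}$ vectors in $[-B,B]^k$ are values of structured prompts on which $h$ is $0$.
\end{proposition}

\begin{proof}
Partition $\bits^N$ into cells according to the vector in the second item of Lemma~\ref{lem:scales}. If $C_0\ge100C_2$, this partition has entropy at most $N/100$. Call a cell \emph{large} if its density is at least $2^{-N/50}$. By Markov's inequality, the large cells cover at least half of the cube. There are at most $2^{N/50}$ of them.

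A \emph{patch} is a set $(P+e)\cap\bits^N$, where $P$ is a large cell and $e\in\{-1,0,1\}^N$ has at most $N/100$ nonzero entries. There are at most $2^{N/10}$ such vectors $e$, and hence at most $2^{0.12N}$ patches. By concentration, they cover all but a $2e^{-N/10^4}$ fraction of the cube. The patches of density below $2^{-N/4}$ cover at most a $2^{-0.13N}$ fraction. Since $N\ge C_0R$, a large enough $C_0$ ensures
\[
2e^{-N/10^4}+2^{-0.13N}<2^{-C_2R}.
\]
So some small prompt $[y,g]$ satisfies the event in the first item of Lemma~\ref{lem:scales} and has $y$ in a patch of size at least $2^{3N/4}=B^{3k/4}$.

For every $y'$ in this patch and every $r$,
\[
|\alpha_r\cdot(y'-y)|<\sigma_r\le|s_r([y,g])|.
\]
Hence $[y',g]$ reaches the same leaf as $[y,g]$, and this leaf is labeled $0$. The value of $[y',g]$ has coordinates $c_{j,0}+\sum_i2^i(y'_{j,i}-y_{j,i})\in[-B,B]$, and it determines $y'$.
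\end{proof}

\subsection{The random teacher}

Identify $j\in[k]$ with a pair $(q,p)\in[k/m]\times\mathbb Z_m$. Draw $\gamma_{q,p}$ independently and uniformly from $[-1,1]$, and set
\[
W_t(z)=\sum_{q,p}\gamma_{q,p+t}\,z_{q,p}\qquad(t\in\mathbb Z_m).
\]

\begin{lemma}\label{lem:teacher}
The bits of structured prompts can be positioned so that for every $\gamma$ there is $f_\gamma\in\cF_d$ with the following property. On a structured prompt of value $z$, the answer of $f_\gamma^{\ee M}$ is $0$ if and only if $|W_t(z)|<k+1$ for all $t$.
\end{lemma}

\begin{proof}
For each $q$, each $i<n$ and each of the six kinds of bits, reserve $4m$ consecutive lags $L,\dots,L+4m-1$. This uses $24N$ lags, which fit into $2,\dots,d$. Place the bit of site $((q,p),i)$ at lag $L+2p$, for $0\le p<m$. For $0\le u<2m$ and $e\in\bits$, give lag $L+2u+e$ the weight
\[
(-1)^e\,\nu\,2^i\,\gamma_{q,\,u\bmod m},
\]
where $\nu=1$ for the $y$-bits and $\nu=v$ for the indicators of $g=v$. The bias is $-(k+1)$. Unreserved lags have weight $0$, except for lag $1$. As in the latch of \cite{DMM26a}, its weight is so large that a generated $1$ is repeated forever.

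The prompt ends in $0$. Suppose that $2t+e\le M-1\le2m$ tokens have been generated, all equal to $0$. Then every data bit is still inside its reserved segment, and the score is $(-1)^eW_t(z)-(k+1)$. Since $M\ge2m$, every $t\in\mathbb Z_m$ is tested with both signs.
\end{proof}

\begin{lemma}\label{lem:reject}
Every set $Z\subseteq[-B,B]^k$ of at least $B^{3k/4}$ integer vectors contains a vector $z$ with
\[
\Pr_\gamma\big[\,|W_t(z)|<k+1\text{ for all }t\,\big]\le B^{-m/128}.
\]
\end{lemma}

\begin{proof}
For some $q$, the projection $u=(z_{q,p})_{p\in\mathbb Z_m}$ takes at least $B^{3m/4}$ values on $Z$. For an $m$th root of unity $\omega$, let $\hat u(\omega)=\sum_pu_p\omega^p$. Call $\omega$ \emph{heavy} for $u$ if $|\hat u(\omega)|\ge B^{1/8}$.

By Parseval's identity, distinct integer vectors differ by at least $1$ in some Fourier coefficient. So $u$ is determined by the squares containing its coefficients in a grid of side $1/2$ in $\mathbb C$. A disc of radius $\rho\ge1$ meets at most $36\rho^2$ squares, and always $|\hat u(\omega)|\le mB$. The number of $u$ with fewer than $m/8$ heavy roots is therefore at most
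\[
2^m(36m^2B^2)^{m/8}(36B^{1/4})^m\le(120\,m^{1/4}B^{1/2})^m<B^{3m/4}.
\]
Choose $z\in Z$ whose projection $u$ has at least $m/8$ heavy roots.

Condition on all $\gamma_{q',p}$ with $q'\ne q$. Then $(W_t)_t$ is a fixed vector plus $\Gamma\gamma_q$, where $\Gamma=(u_{p-t})_{t,p}$ is circulant, with singular values $|\hat u(\omega)|$. Consider the set of $\gamma_q\in[-1,1]^m$ satisfying the event. It has width at most $2\sqrt m$ in every direction. Along each right singular vector with singular value at least $B^{1/8}$, it has width at most $4k\sqrt m\,B^{-1/8}$. Its probability is thus at most
\[
m^{m/2}(2kB^{-1/8})^{m/8}=(2km^4B^{-1/8})^{m/8}\le B^{-m/128},
\]
where we used $2km^4\le d^6\le B^{1/16}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
For the upper bound, let $r$ be the largest odd integer at most $R/M$, so that $r\ge R/(3M)$. A tree of depth $rM$ can run $r$ teachers in turn and output their vote. Lemmas~\ref{lem:vote} and~\ref{lem:desc} give $O(d^2)2^{O(dM/R)}$ mistakes. This is $2^{O(dM/R)}$ when $R\le c_0d/\log d$.

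For the lower bound, let $\mu$ be the law of $f_\gamma^{\ee M}$, and let $h\in\cT_R$. On small prompts $|W_t|\le k$, so every $f_\gamma$ answers $0$. If $h$ is $1$ on some small prompt, it agrees there with the random teacher with probability $0$. Otherwise, Proposition~\ref{prop:many} and Lemmas~\ref{lem:teacher} and~\ref{lem:reject} give a prompt where it agrees with probability at most $B^{-m/128}$. Lemma~\ref{lem:finger} now gives at least $2^{nm/128}-1=2^{\Omega(dM/R)}$ mistakes.
\end{proof}

\section{The tradeoff for the window}\label{sec:size}

The notation of Section~\ref{sec:time} is no longer in force.

\subsection{Running programs on one generator}

A \emph{system with $p$ tracks and memory $L$} consists of binary sequences $a_1,\dots,a_p$ satisfying, for all $t>L$,
\[
a_i(t)=\one\Big[b_i+\sum_{j\le p}\ \sum_{h=1}^Lw_{ijh}\,a_j(t-h)\ge0\Big].
\]

\begin{lemma}[Interleaving]\label{lem:tracks}
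For every $p$ there are $P$ and a template $\bits^p\to\bits^P$, containing every input bit, with the following property. Given a system with $p$ tracks and memory $L$, let \emph{frame} $t$ be the image of $(a_i(t))_i$. Then some $f\in\cF_{P(L+1)}$, depending only on the weights and biases, generates the concatenation of the frames from its first $L$ frames.
\end{lemma}

\begin{proof}
Keep two copies of the system, each reading only from the other, so that no track reads itself. Add four \emph{clock} tracks that are constantly $1$, with $b_i=0$ and no weights. Give these $p'=2p+4$ tracks the offsets $o_i=4^i$ in a frame of length $P=4^{p'+1}$. Unused offsets hold $0$. A sum of two or three offsets, even modulo $P$, determines its summands as a multiset.

Put $w_{ijh}$ at lag $Ph+o_i-o_j$. For each track $i$, choose three clocks $c\ne i$, and put the weight $\Lambda+b_i/3$ at each lag $P+o_i-o_c$. Here $\Lambda$ is a large number, and the bias of $f$ is $-3\Lambda$.

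Consider a position on track $i'$. A weight installed for the pair $(i,j)$ meets a track $j'$ only if $o_{i'}+o_j\equiv o_i+o_{j'}\pmod P$. Since $i\ne j$, this forces $(i',j')=(i,j)$. The score is therefore exactly that of track $i'$.

Now consider an unused offset $\rho$. The clock weight for $(i,c)$ meets a track $j$ only if $\rho\equiv o_i+o_j-o_c$. Here $c\notin\{i,j\}$, because $\rho$ is unused. Two such triples satisfy $\{i,j,c'\}=\{i',j',c\}$ as multisets, so $c=c'$ and $\{i,j\}=\{i',j'\}$. Hence at most two clock weights contribute. For large $\Lambda$ the score is negative.
\end{proof}

A \emph{program} is a fixed deterministic Turing machine $U$ with input $x\in\bits^s$, read-only random access to a table $\theta\in\bits^{s^2}$, work space $O(s)$, and one output bit.

\begin{lemma}[Stored programs]\label{lem:program}
For every program $U$ there is a constant $C_U$ with the following property. For all $s\ge2$ and $R\ge1$, there are a template $E:\bits^s\to\bits^{C_Us}$ and generators $f_\theta\in\cF_{C_Us}$, one for each table, such that
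\[
f_\theta^{\ee R}(E(x))=U^\theta(x)
\]
whenever $U^\theta(x)$ halts within $R/s^{C_U}$ steps. The template does not depend on $\theta$.
\end{lemma}

\begin{proof}
View $\theta$ as integers $\theta_1,\dots,\theta_s\in[0,2^s)$. We first simulate $U$ by a one-tape machine with $s$ cells, marked ends and a large constant alphabet. Cell $i$ includes two scratch bits $e_i,u_i$. When the head is on the first cell, the machine may, without moving, branch on the comparison
\begin{equation}\label{eq:compare}
\sum_i\theta_ie_i\ge\sum_i2^{i-1}u_i.
\end{equation}
Setting $e$ to a unit vector and running binary search on $u$ recovers any $\theta_i$. So each step of $U$ costs $s^{O(1)}$ steps.

Write a configuration as a word of length $L=s+6$: the symbols $\$\#\#$, then the tape with the state attached to the scanned cell, then $\#\#\#$. Concatenate the successive configurations into a sequence $\sigma(1),\sigma(2),\dots$, repeating the halting configuration forever. For $t>L$ we use the following tracks.
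\begin{enumerate}
\item For each symbol, the indicator that $\sigma(t)$ is this symbol.
\item A track $G(t)$, which is $1$ if and only if $\sigma(t-1)=\$$ and \eqref{eq:compare} holds for the configuration ending at time $t-2$.
\item For each possible value of $(\sigma(t-L),\sigma(t-L+1),\sigma(t-L+2),G(t-1))$, its indicator.
\item An \emph{answer} track, which is $1$ if and only if an accepting state occurs among the previous $L$ symbols.
\end{enumerate}
Track $G$ is a threshold function: \eqref{eq:compare} is linear in the symbol indicators at lags $5,\dots,L-2$, and a large penalty enforces $\sigma(t-1)=\$$. Tracks of the third kind are conjunctions, and the answer track is a disjunction.

The quadruple in item 3 determines $\sigma(t+1)$. Indeed, transitions are local, and when position $t+1$ is the first tape cell, $G(t-1)$ is the required comparison. So each symbol track is a disjunction of quadruple tracks at lag $1$. We thus have a system with memory $L$ and constantly many tracks.

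In the first $L$ frames, let the symbol tracks spell the initial configuration. Set all other tracks to $0$, except that the quadruple $(\#,\$,\#,0)$ is on at time $L$. Every bit of these frames is a constant or a literal of $x$. Frame $L+1$ depends on neither $x$ nor $\theta$: its symbol is $\$$, its quadruple is $(\$,\#,\#,0)$, and $G$ and the answer are $0$.

Let $f_\theta$ be given by Lemma~\ref{lem:tracks}. Let $E(x)$ consist of the first $L$ frames and fewer than $P$ further bits, padded on the left with zeros. Choose the number of further bits so that the $R$th generated token falls on the answer track. If the one-tape machine halts in $T$ steps and $R\ge P(TL+1)$, this token is its output. A large enough $C_U$ ensures this inequality.
\end{proof}

\subsection{A lower bound for every architecture}

\begin{proposition}\label{prop:count}
There are constants $C,c_1>0$ such that if $M\ge d^C$, $d^2\le\ell\le c_1d^3/\log d$ and $|\cH|\le2^\ell$, then $\Mis(\cC_{d,M};\cH)\ge2^{\Omega(d^3/\ell)}$.
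\end{proposition}

\begin{proof}
Consider the program whose table holds numbers $k$ and $b$, a $b\times s$ Toeplitz matrix $A$ over $\mathbb F_2$, and a list of $k$ strings of $b$ bits. It accepts $x$ if and only if $Ax$ is on the list. It runs in polynomial time. Apply Lemma~\ref{lem:program} with $s=\lfloor d/C_U\rfloor$ and $R=M$, padding the template $E$ to length $d$. For large $C$, every such table then gives a teacher that computes the program's output on the prompts $E(x)$.

Put $k=\lceil4\ell/s\rceil$ and $b=\lfloor s^2/(2k)\rfloor=\Theta(d^3/\ell)$. For small $c_1$ we have $k\le s^2$ and $4\log s\le b\le s$. The table needs $O(s)+kb\le s^2$ bits. Moreover,
\[
\binom{2^s}{k}\ge(2^s/k)^k\ge2^{sk/2}>|\cH|.
\]
So there is a set $S\subseteq\bits^s$ of size $k$ whose indicator is not $h\circ E$ for any $h\in\cH$.

Draw $A$ uniformly, and let the list be $(Ax)_{x\in S}$. For $x\in S$, the resulting teacher answers $1$ on $E(x)$. A random Toeplitz matrix maps each nonzero vector to a uniform vector. So for $x\notin S$, the teacher answers $1$ with probability at most $k2^{-b}\le2^{-b/2}$.

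For each $h\in\cH$ there is an $x$ with $h(E(x))\ne\one[x\in S]$. On $E(x)$, it agrees with the random teacher with probability at most $2^{-b/2}$. Lemma~\ref{lem:finger} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:size}}

\emph{Lower bound.} By Lemma~\ref{lem:desc},
\[
|\cS_D|\le2^{(D+1)^2}\cdot2^{D^2}\cdot(2d+2)^D\le2^{3D^2}.
\]
If $3D^2\le c_1d^3/\log d$, Proposition~\ref{prop:count} gives $\log\Mis=\Omega(d^3/D^2)$. Otherwise $d^3/D^2=O(\log d)$. In both cases, the $\Omega(d^2)$ bound of \cite{DMM26a} gives $\log\Mis=\Omega(\log d)$.

\emph{Upper bound.} Consider the program whose table holds $d$, $M$, $r$ and the descriptions of $r$ generators from Lemma~\ref{lem:desc}. It runs each generator for $M$ steps on the first $d$ input bits and outputs the majority answer. It stores the current window, counters, and the work space of Lemma~\ref{lem:desc}. Since $M\le2^d$, this takes space $O(s)$ when $s\ge d$.

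Let $s=\lfloor D/C_U\rfloor$. If $s\ge10d$, the table has room for an odd number $r=\Theta(D^2/d^2)$ of descriptions. The running time is $M\cdot2^{O(\log^2d)}s^{O(1)}=2^{O(D)}$. Lemma~\ref{lem:program} with $R=2^{D^2}$ then shows that $\cS_D$ contains every vote of $r$ teachers. If $s<10d$, then $D=O(d)$, and we take $r=1$, using $\cC_{d,M}\subseteq\cS_D$.

In both cases $r=\Omega(D^2/d^2)$, and Lemma~\ref{lem:vote} gives
\[
\Mis(\cC_{d,M};\cS_D)\le O(d^2)\cdot2^{O(d^3/D^2)}.
\]
This proves the upper bound and the last sentence of the theorem. \qed

\section{General base classes}\label{sec:general}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Upper bound.} Let $\mathcal A$ be a proper learner for $\cF$ with mistake bound $K$. A \emph{history} is a realizable sequence of next-token examples on each of which $\mathcal A$ errs. Histories have length at most $K$.

We keep a pool of histories, initially containing only the empty one. We deploy $f^{\ee M}$, where $f$ is the hypothesis of $\mathcal A$ after some history in the pool. Suppose that it errs on $x$, having generated $z_1,\dots,z_M$. Replace that history by those of its $M$ extensions by an example $(xz_1\cdots z_{j-1},\,1-z_j)$ that are realizable.

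If the removed history was consistent with the target, so is its extension at the first disagreement between the two chains. The pool is therefore never empty. The histories that enter it form a tree with at most $1+M+\dots+M^K$ nodes, and each mistake removes one of them.

\emph{Lower bound.} Let $u,v$ range over sequences of at most $K$ positive integers, and write $u\preceq v$ if $u$ is a prefix of $v$. Fix a prefix-free family of prompts $x_u$. Define
\[
f_v(x_u)=\one[u\preceq v],\qquad f_v(x_u10^{i-1})=\one[ui\preceq v]\quad(i\ge1),
\]
and let $f_v$ be $1$ on all other strings. Let $\cF=\{f_v\}$.

A proper next-token learner deploys $f_u$ for the longest prefix $u$ of the target's index that it has identified. Each mistake reveals a longer prefix, so $\Mis(\cF;\cF)\le K$.

For $M\ge2$, we have $f_v^{\ee M}(x_u)=0$ if and only if $u\preceq v$ and no $ui$ with $i\le M-1$ is a prefix of $v$. In particular, the student $f_u^{\ee M}$ answers $0$ on $x_u$. A target with index $v$ uniform in $[M-1]^K$ answers $0$ there only if $v=u$. Apply Lemma~\ref{lem:finger} with $\varepsilon=(M-1)^{-K}$.
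\end{proof}

\begin{thebibliography}{CFGMW78}

\bibitem[Ang88]{Angluin88} D.~Angluin. Queries and concept learning. \emph{Machine Learning}, 1988.

\bibitem[Ang90]{Angluin90} D.~Angluin. Negative results for equivalence queries. \emph{Machine Learning}, 1990.

\bibitem[BCGKT96]{BCGKT96} N.~Bshouty, R.~Cleve, R.~Gavald\`a, S.~Kannan and C.~Tamon. Oracles and queries that are sufficient for exact learning. \emph{J. Comput. Syst. Sci.}, 1996.

\bibitem[CFGMW78]{CFGMW78} L.~Carter, R.~Floyd, J.~Gill, G.~Markowsky and M.~Wegman. Exact and approximate membership testers. \emph{STOC}, 1978.

\bibitem[Coo85]{Cook85} S.~Cook. A taxonomy of problems with fast parallel algorithms. \emph{Information and Control}, 1985.

\bibitem[DMM26a]{DMM26a} I.~Doron-Arad, I.~Mehalel and E.~Mossel. A theory of online learning with autoregressive chain-of-thought reasoning. arXiv:2605.06819, 2026.

\bibitem[DMM26b]{DMM26b} I.~Doron-Arad, I.~Mehalel and E.~Mossel. On the VC dimension of autoregressive linear threshold functions. arXiv:2610.36970, 2026.

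\bibitem[HLM21]{HLM21} S.~Hanneke, R.~Livni and S.~Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. \emph{COLT}, 2021.

\bibitem[Jos+25]{Joshi25} N.~Joshi, G.~Vardi, A.~Block, S.~Goel, Z.~Li, T.~Misiakiewicz and N.~Srebro. A theory of learning with autoregressive chain of thought. \emph{COLT}, 2025.

\bibitem[KS08]{KS08} S.~Khot and R.~Saket. On hardness of learning intersection of two halfspaces. \emph{STOC}, 2008.

\bibitem[Mal24]{Malach24} E.~Malach. Auto-regressive next-token predictors are universal learners. \emph{ICML}, 2024.

\bibitem[MJV26]{MJV26} R.~Magen, N.~Joshi and G.~Vardi. The surprising expressivity of a single neuron with autoregressive chain-of-thought. arXiv:2610.17283, 2026.

\bibitem[MT94a]{MT94a} W.~Maass and G.~Tur\'an. How fast can a threshold gate learn? In \emph{Computational Learning Theory and Natural Learning Systems}, MIT Press, 1994.

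\bibitem[MT94b]{MT94b} W.~Maass and G.~Tur\'an. Algorithms and lower bounds for on-line learning of geometrical concepts. \emph{Machine Learning}, 1994.

\bibitem[Tal95]{Talagrand95} M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES}, 1995.

\bibitem[TV09]{TV09} T.~Tao and V.~Vu. Inverse Littlewood--Offord theorems and the condition number of random discrete matrices. \emph{Annals of Mathematics}, 2009.

\end{thebibliography}

\end{document}
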